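\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{url}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Neu}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{Orthant-Monotonic Contraction, Turing Patterns, and Cographs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction in an orthant-monotonic norm survives diagonal damping, so it synchronizes two identical cells coupled by diagonal diffusion. We determine how far this extends. On a finite simple graph, all such cells converge to the homogeneous equilibrium, for all diagonal diffusion matrices, if and only if the graph has no induced path on four vertices. On every other graph there are smooth cells with five species, contracting in one fixed monotonic norm, that support a stable pattern. For monotonic norms, any weighted directed network, and diffusion coefficients in a prescribed interval, we find the critical contraction rate: above it the cells always synchronize, and below it some cells support a stable pattern. Finally, on every smooth bounded domain, and for any two distinct diffusion coefficients, there are $C^1$ kinetics that contract at a prescribed rate in a monotonic norm and have a nonconstant steady state. The stability of this last state is left open.
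\end{abstract}

\begin{center} {\bf MSC classification numbers:} 15A60; 34D06; 35K57; 05C75. \end{center}

\section{Introduction}

Let~$V$ be a set of~$N$ identical cells, each containing~$n$ species, and consider the network
\be\label{eq:net}
\dot x_v=f(x_v)+D(\Delta x)_v,\qquad (\Delta x)_v:=\sum_{w\in V}\omega_{vw}(x_w-x_v),\qquad v\in V.
\ee
Here~$f:\R^n\to\R^n$ is~$C^1$, $D$ is a nonnegative diagonal matrix, and~$\omega_{vw}\ge0$. The network \emph{on a graph}~$\G$ is the one whose weights form the adjacency matrix of~$\G$. Suppose that the Jacobian of~$f$ satisfies
\be\label{eq:contr}
\mu(J_f(z))\le -c\quad\text{for all } z\in\R^n,
\ee
where~$\mu$ is the matrix measure induced by a norm. If~$c>0$, we call~$f$ \emph{contracting}. An isolated cell then converges to the unique zero~$x^*$ of~$f$. The question, which goes back to Turing~\cite{turing}, is whether diffusion can nevertheless sustain a \emph{pattern}, that is, an equilibrium of~\eqref{eq:net} in which the cells are not all equal.

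Wang and Li~\cite{wangli} called~$\mu$ \emph{admissible} if~$\mu(-D)\le0$ for every nonnegative diagonal~$D$. Ofir and Margaliot~\cite{om} proved that this holds exactly when the norm is orthant-monotonic. They also showed that such norms establish contraction of systems for which every diagonally scaled~$\ell_p$ norm fails~\cite{om2}.

Admissibility looks like the right condition for excluding patterns. For two cells joined by an edge, the difference~$e:=x_1-x_2$ satisfies~$\dot e=(A(t)-2D)e$, with~$A(t)$ an average of Jacobians, and~$\mu(A(t)-2D)\le-c$. On an arbitrary graph, the linearization at the homogeneous equilibrium splits into blocks~$J_f(x^*)-\lambda D$, with~$\lambda\ge0$, and all of these are Hurwitz. In particular, linear cells never form a pattern.

For nonlinear cells, the known results restrict either the norm or the graph. Aminzare and Sontag~\cite{as13} proved that contraction in a diagonally scaled~$\ell_p$ norm passes to networks and to reaction-diffusion PDEs. Conditions based on quadratic norms appear in~\cite{arcak}. General norms are allowed in~\cite{as14} for special graphs, such as complete graphs and stars. To our knowledge, it has been open whether an admissible measure suffices for identical cells in general.

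We show that it does not, and we identify when it does.
\begin{itemize}
\item Contraction in an orthant-monotonic norm guarantees global convergence on~$\G$, for all~$D$, if and only if~$\G$ is a \emph{cograph}, i.e., has no induced path on four vertices. Every other graph carries a stable pattern of contracting cells with five species (Theorem~\ref{thm:graph}). If it is connected then, with more species, it carries any compactly supported smooth flow (Corollary~\ref{cor:dyn}).
\item For monotonic norms and diffusion coefficients in a given interval, the critical value of~$c$ in any network~\eqref{eq:net} is given by a minimax formula over the metrics on~$V$ (Theorem~\ref{thm:sharp}). On the path with four vertices, cells that contract in a monotonic norm can form a pattern if and only if the ratio of the diffusion coefficients is allowed to exceed~$(1+\sqrt{17})/2$.
\item For the PDE there is no finite critical value. On any smooth bounded domain, two distinct diffusion coefficients allow a nonconstant steady state at any contraction rate, given enough species (Theorem~\ref{thm:pde}).
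\end{itemize}

Throughout, graphs are finite, simple, and undirected, and \emph{stable} means locally exponentially stable. The indicator of a set~$C$ is~$\one_C$. If a function~$g$ is constant on~$C$ then~$g(C)$ is its value there. We write~$\mathbb D^n_{\ge0}$ [$\mathbb D^n_{>0}$] for the diagonal matrices with nonnegative [positive] diagonal, and~$e^1,\dots,e^n$ for the standard basis.

Section~\ref{sec:pre} collects the facts on norms and graphs that we need. The three theorems are proved in Section~\ref{sec:main}, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Norms and matrix measures}
A norm is \emph{monotonic} if it depends only on the absolute values of the entries. It is \emph{orthant-monotonic} if setting an entry to zero never increases it. Monotonic norms are orthant-monotonic. For a diagonal matrix~$S$, the induced norm is~$\|S\|=\max_i|s_{ii}|$ if the norm is monotonic~\cite{bsw}, and also if the norm is orthant-monotonic and~$S\in\mathbb D^n_{\ge0}$~\cite{funderlic}.

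A vector~$p$ is \emph{norming} for~$z$ if it has dual norm one and~$p^\top z=|z|$. In this case~$p^\top Az\le\mu(A)|z|$ for every matrix~$A$. Thus~\eqref{eq:contr} gives
\be\label{eq:osl}
p^\top(f(z)-f(z'))\le-c|z-z'|\quad\text{if $p$ is norming for } z-z'.
\ee
If~$e(t)$ is~$C^1$ then the right derivative of~$|e(t)|$ equals~$p^\top\dot e(t)$ for some~$p$ that is norming for~$e(t)$; see, e.g.,~\cite{bullo}. Applying this to~$\sum_v|x_v|$ shows that under~\eqref{eq:contr}, with any~$c\in\R$, the solutions of~\eqref{eq:net} exist for all~$t\ge0$.

\subsection{A monotonic norm with an extension property}
Our constructions use the monotonic norm
\be\label{eq:norm}
|z|_\diamond:=\max\{|z_1|+|z_2|,\ |z_3|+|z_4|,\ \dots\},
\ee
whose last term is~$|z_n|$ when~$n$ is odd. We call the pairs~$(z_{2j-1},z_{2j})$ \emph{blocks}. Since~$|s|+|t|=\max\{|s+t|,|s-t|\}$, we have~$|z|_\diamond=|Qz|_\infty$ for a nonsingular~$Q$.

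McShane's theorem~\cite{mcshane} states that a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Working entrywise in the coordinates~$Qz$, the same holds for maps into~$(\R^n,|\cdot|_\diamond)$. We need a differentiable version.

\begin{Lemma}\label{lem:ext}
Equip~$\R^n$ with~$|\cdot|_\diamond$. Let~$\Sigma\subset\R^n$ be compact, and let~$T_0$ be a~$C^k$ map from a neighborhood of~$\Sigma$ to~$\R^n$, with~$1\le k\le\infty$. Suppose that~$\|J_{T_0}\|<1$ on~$\Sigma$, and that~$|T_0(z)-T_0(z')|_\diamond<|z-z'|_\diamond$ for distinct~$z,z'\in\Sigma$. Then there is a bounded~$C^k$ map~$T:\R^n\to\R^n$ with~$T=T_0$ near~$\Sigma$ and~$\|J_T\|\le1$ everywhere.
\end{Lemma}

\begin{IEEEproof}
On a small neighborhood~$O$ of~$\Sigma$, the map~$T_0$ has a Lipschitz constant~$\theta<1$. For nearby points this follows from the bound on~$J_{T_0}$, and for the other pairs from compactness. Extend~$T_0|_O$ by McShane's theorem, truncate each of the coordinates~$Qz$ of the extension at a large level, and mollify. This gives bounded smooth~$\theta$-Lipschitz maps~$T_\delta$ that converge to~$T_0$ in~$C^1$ on compact subsets of~$O$. Let~$\chi$ be a smooth function with compact support in~$O$ that equals one near~$\Sigma$. Then~$T:=T_\delta+\chi(T_0-T_\delta)$ works for small~$\delta$.
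\end{IEEEproof}

For such a map~$T$, any~$\tau>0$, and any~$c\in\R$, the vector field
\be\label{eq:f}
f(z):=\tau^{-1}(T(z)-z)-cz
\ee
satisfies~\eqref{eq:contr}, because~$\mu(J_f)\le\tau^{-1}(\|J_T\|-1)-c$.

\subsection{Modules and cographs}
A \emph{module} of a graph is a nonempty set~$M$ of vertices such that every vertex outside~$M$ is adjacent to all of~$M$ or to none of it. Two disjoint modules are either \emph{complete} to each other (all edges between them are present) or \emph{anticomplete} (none is). Let~$P_4$ be the path on four vertices. A set is \emph{$P_4$-free} if it contains no induced~$P_4$. We use three standard facts; see~\cite{corneil} for background.
\begin{enumerate}
\item[(M1)] A~$P_4$-free module with at least two vertices is a disjoint union of two modules. Indeed, by~\cite{seinsche} either the graph that it induces or the complement of that graph is disconnected.
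\item[(M2)] A disjoint union of two~$P_4$-free modules is~$P_4$-free, since~$P_4$ and its complement are connected.
\item[(M3)] If~$M,M'$ are modules that intersect, and neither contains the other, then~$M\cap M'$ and~$M\setminus M'$ are modules. For the second set, note that a vertex of~$M\cap M'$ has the same neighbors in~$M\setminus M'$ as a vertex of~$M'\setminus M$.
\end{enumerate}
If~$M$ is a module then the functions that are constant on~$M$ form a~$\Delta$-invariant subspace. A partition of~$V$ is \emph{equitable} if the functions that are constant on every class form a~$\Delta$-invariant subspace.

\section{Main results}\label{sec:main}

\subsection{Characterization of the graphs on which contraction excludes patterns}

\begin{Theorem}\label{thm:graph}
For the network~\eqref{eq:net} on a graph~$\G$, the following are equivalent.
\begin{enumerate}
\item\label{it:co} $\G$ is a cograph.
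\item\label{it:conv} For every~$n$, every~$f$ that is contracting in an orthant-monotonic norm, and every~$D\in\mathbb D^n_{\ge0}$, all solutions converge exponentially to~$(x^*,\dots,x^*)$.
\item\label{it:five} There is no stable pattern for any~$D\in\mathbb D^5_{>0}$ and any~$C^\infty$ map~$f:\R^5\to\R^5$ that is contracting in the norm
\[
|z|_\diamond=\max\{|z_1|+|z_2|,\ |z_3|+|z_4|,\ |z_5|\}.
\]
\end{enumerate}
\end{Theorem}

The proof rests on the next lemma, which holds for arbitrary weights~$\omega_{vw}\ge0$. It says that to build a pattern it is enough to find a configuration in which diffusion increases every nonzero distance between cells.

\begin{Lemma}\label{lem:real}
Let~$D\in\mathbb D^n_{\ge0}$, $c\in\R$, and let~$y:V\to\R^n$ be nonconstant. Suppose that whenever~$y_u\ne y_v$ there is a vector~$p$, norming for~$y_u-y_v$ with respect to~$|\cdot|_\diamond$, such that
\be\label{eq:gain}
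p^\top D\big((\Delta y)_u-(\Delta y)_v\big)>c\,|y_u-y_v|_\diamond .
\ee
Then there is a~$C^\infty$ map~$f$, satisfying~\eqref{eq:contr} for~$|\cdot|_\diamond$, such that~\eqref{eq:net} has a stable pattern~$\bar x$. Moreover, $\bar x_u\ne\bar x_v$ whenever~$y_u\ne y_v$.
\end{Lemma}

\begin{IEEEproof}
Define~$(By)_v:=D(\Delta y)_v-cy_v$, and let
\[
\bar x:=(I-\tau B)^{-1}y=y+\tau By+O(\tau^2).
\]
For small~$\tau>0$, Eq.~\eqref{eq:gain} gives
\[
|\bar x_u-\bar x_v|_\diamond\ge p^\top(\bar x_u-\bar x_v)>|y_u-y_v|_\diamond\quad\text{whenever } y_u\ne y_v.
\]
Hence we may define~$T_0$ to be the constant~$y_v$ near~$\bar x_v$, and Lemma~\ref{lem:ext} applies with~$\Sigma=\{\bar x_v:v\in V\}$. Define~$f$ by~\eqref{eq:f}. Then
\[
f(\bar x_v)=\tau^{-1}(y_v-\bar x_v)-c\bar x_v=-D(\Delta\bar x)_v,
\]
so~$\bar x$ is an equilibrium. The Jacobian of the network at~$\bar x$ is~$\Delta\otimes D-(c+\tau^{-1})I$. By Gershgorin's theorem the eigenvalues of~$\Delta$ have nonpositive real parts, so this matrix is Hurwitz for small~$\tau$.
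\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:graph}]

\noindent\ref{it:co})$\implies$\ref{it:conv}):
We show that in any graph, if~$u,v$ lie in a~$P_4$-free module~$M$ then~$x_u-x_v\to0$ exponentially. The proof is by induction on the size of~$M$. Split~$M=M_1\cup M_2$ as in~(M1). It is enough to consider~$u\in M_1$ and~$v\in M_2$. Let~$e:=x_u-x_v$.

Each neighbor of~$M$ outside~$M$ contributes~$-e$ to~$(\Delta x)_u-(\Delta x)_v$. If~$M_1$ is complete to~$M_2$ then the edges between them contribute
\[
\sum_{w\in M_2}(x_w-x_u)-\sum_{w\in M_1}(x_w-x_v)=-(\#M)e+\sum_{w\in M_2}(x_w-x_v)-\sum_{w\in M_1}(x_w-x_u).
\]
Thus~$(\Delta x)_u-(\Delta x)_v=-\kappa e+r$, where~$\kappa\ge0$ and~$r$ is a sum of differences inside~$M_1$ or inside~$M_2$. By induction, $r$ decays exponentially. By~\eqref{eq:osl} and admissibility, the right derivative of~$|e|$ is at most
\[
-c|e|+\kappa\mu(-D)|e|+|Dr|\le-c|e|+|Dr|,
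\]
so~$e$ decays exponentially as well.

If~$\G$ is a cograph we may take~$M=V$, so~$\Delta x$ decays exponentially. The right derivative of~$|x_v-x^*|$ is at most~$-c|x_v-x^*|+|D(\Delta x)_v|$, and~\ref{it:conv}) follows.

\noindent\ref{it:conv})$\implies$\ref{it:five}):
The norm~$|\cdot|_\diamond$ is orthant-monotonic.

\noindent\ref{it:five})$\implies$\ref{it:co}):
Suppose that~$\G$ contains an induced~$P_4$. We construct a configuration~$y$ for Lemma~\ref{lem:real} in four steps.

\emph{Step 1: a distinguished module.}
Let~$M$ be a minimal module that is not~$P_4$-free. By~(M2), $M$ is not a disjoint union of two modules. Let~$U$ be maximal among the modules properly contained in~$M$. We claim that
\be\label{eq:noW}
\text{no module $W$ disjoint from $U$ is such that $U\cup W$ is a module.}
\ee
Suppose that such a~$W$ exists. If~$W\subset M$ then~$U\cup W=M$ by maximality, which is impossible. Otherwise, let~$M':=W$ if~$W$ meets~$M$, and~$M':=U\cup W$ if it does not. In both cases~(M3) splits~$M$ into two modules, which is again impossible.

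\emph{Step 2: one species separates the cells outside~$U$.}
Call~$h:V\to\R$ \emph{good} if it is constant on~$U$ and
\[
\sgn\big(h(v)-h(w)\big)=\sgn\big(\Delta h(v)-\Delta h(w)\big)\quad\text{for all } v,w\notin U,
\]
where~$\sgn(0)=0$. Constants are good. Fix a good~$h$ that takes the largest possible number of values on~$V\setminus U$. Let~$\mathcal P$ be the partition formed by~$U$ and the level sets of~$h$ in~$V\setminus U$.

We show that~$\mathcal P$ is equitable, by a variant of color refinement. If it is not, there are a class~$C$ and two vertices~$v,w$ in a common class with~$\Delta\one_C(v)\ne\Delta\one_C(w)$. This common class is not~$U$, as~$U$ is a module. For small~$\delta>0$, the function
\[
g:=(I-\delta\Delta)^{-1}\one_C=\one_C+\delta\Delta\one_C+O(\delta^2)
\]
is constant on~$U$ and has~$g(v)\ne g(w)$. Since~$\delta\Delta g=g-\one_C$, the differences of~$g$ and of~$\Delta g$ inside any class have the same sign. Inside a class both~$h$ and~$\Delta h$ are constant. Therefore~$h+\eta g$ is good for small~$\eta>0$, and it takes more values than~$h$. This is a contradiction.

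\emph{Step 3: two species separate~$U$ from the other classes.}
For classes~$W,C\ne U$, let
\[
m(W,C):=\Delta\one_C(W)-\Delta\one_C(U).
\]
Since~$U$ is a module and~$\mathcal P$ is equitable, every other class is complete or anticomplete to~$U$. Suppose that~$m(W,C)=0$ for all~$C\notin\{U,W\}$. Then each such~$C$ is complete to both~$U$ and~$W$, or anticomplete to both. Hence~$W$ and~$U\cup W$ are modules, contradicting~\eqref{eq:noW}. So for every class~$W\ne U$ we can choose a class~$\sigma(W)\notin\{U,W\}$ with~$m(W,\sigma(W))\ne0$.

Let~$\mathcal A_2$ consist of one class from each cycle of the map~$\sigma$, and let~$\mathcal A_1$ consist of the remaining classes other than~$U$. As~$\sigma$ has no fixed point, neither family contains a whole cycle.

Fix~$j\in\{1,2\}$. List the classes other than~$U$ as~$C_1,C_2,\dots$ so that every~$W\in\mathcal A_j$ comes after~$\sigma(W)$. Define signs~$s_i$ recursively. If~$C_i\notin\mathcal A_j$, let~$s_i:=1$. If~$C_i\in\mathcal A_j$, let~$l$ be the least index with~$m(C_i,C_l)\ne0$. Then~$l<i$, and we let~$s_i:=s_l\sgn m(C_i,C_l)$. Put~$g_j:=\sum_is_i\delta^i\one_{C_i}$. Then~$g_j(U)=0$, and for~$C_i\in\mathcal A_j$,
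\[
\Delta g_j(C_i)-\Delta g_j(U)=m(C_i,C_l)s_l\delta^l+O(\delta^{l+1}).
\]
Thus, for small~$\delta>0$,
\be\label{eq:conc}
\big(g_j(U)-g_j(W)\big)\big(\Delta g_j(U)-\Delta g_j(W)\big)>0\quad\text{for all } W\in\mathcal A_j.
\ee

\emph{Step 4: two slow species select the block that attains the norm.}
Let~$A_j$ be the union of the classes in~$\mathcal A_j$. For small~$\eta>0$, set
\[
y:=\begin{bmatrix}\one_U-\eta^2\one_{A_1}&\eta^3g_1&\one_U-\eta^2\one_{A_2}&\eta^3g_2&\eta h\end{bmatrix}^\top,\qquad D:=\diag(\varepsilon,1,\varepsilon,1,1).
\]
The level sets of~$y$ are the classes of~$\mathcal P$. First take~$\varepsilon=0$.

For two distinct classes other than~$U$, the norm of the difference is attained in the fifth entry. Thus one of~$p=\pm e^5$ is norming, and the left-hand side of~\eqref{eq:gain} is positive because~$h$ is good.

For~$U$ and~$W\in\mathcal A_j$, block~$j$ of~$y(U)-y(W)$ has size at least~$1+\eta^2$. The other block has size~$1+O(\eta^3)$, and the fifth entry is~$O(\eta)$. Thus
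\[
p=e^{2j-1}+\sgn\big(g_j(U)-g_j(W)\big)e^{2j}
\]
is norming, and the left-hand side of~\eqref{eq:gain} is positive by~\eqref{eq:conc}.

By continuity, \eqref{eq:gain} holds for all small~$\varepsilon,c>0$. Lemma~\ref{lem:real} now shows that~\ref{it:five}) fails.
\end{IEEEproof}

\begin{Remark}
The homogeneous equilibrium of these networks is also stable, so the pattern cannot be detected by linearizing there. The kinetics~\eqref{eq:f} consist of a bounded production term and a linear degradation term. After a translation of the state, the production term and the pattern are both positive.
\end{Remark}

Synchronizing groups of cells one after the other is a familiar idea in contraction theory; see, e.g.,~\cite{pham}. The next result shows that here it accounts for all the synchrony that is guaranteed.

\begin{Corollary}\label{cor:pair}
Let~$u,v$ be vertices of a graph. Then~$x_u-x_v\to0$ along every solution, for all~$n,f,D$ as in condition~\ref{it:conv}), if and only if~$u$ and~$v$ lie in a common~$P_4$-free module.
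\end{Corollary}

\begin{IEEEproof}
Sufficiency was proved above. For necessity, suppose that there is no such module. Partition~$V$ into as few~$P_4$-free modules as possible, so that~$u$ and~$v$ lie in different parts. By~(M2), the union of two parts~$U,W$ is never a module. Hence some third part~$C$ is complete to exactly one of them.

Give~$y$ one block~$\frac12(\one_U-\one_W,\ \one_C)$ for each pair of parts, with diffusion coefficients~$(0,1)$. Any two parts are then at distance one. In the block of~$U,W$, both vectors~$(1,\pm1)$ are norming for~$y(U)-y(W)$. For one of them the left-hand side of~\eqref{eq:gain} is~$\#C/2$. Lemma~\ref{lem:real}, with~$c=1/4$, gives a pattern with~$\bar x_u\ne\bar x_v$.
\end{IEEEproof}

Smale~\cite{smale} showed that diffusion can make two globally stable cells oscillate. For cells that contract in an orthant-monotonic norm this is impossible on a cograph. On any other connected graph, stable oscillations and chaos do occur.

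\begin{Corollary}\label{cor:dyn}
Let~$\G$ be a connected graph that is not a cograph. Let~$g:\R^k\to\R^k$ be~$C^\infty$, with support in a closed ball~$\mathcal B$, and let~$n:=5+4k$. Then there exist a~$C^\infty$ map~$f$ that is contracting in a monotonic norm, a matrix~$D\in\mathbb D^n_{>0}$, and an injective affine map~$\Theta:\R^k\to\R^{nN}$ with the following properties. If~$\dot\vartheta=g(\vartheta)$ and~$\vartheta(0)\in\mathcal B$ then~$\Theta(\vartheta(t))$ solves~\eqref{eq:net}. Every solution that starts close enough to~$\Theta(\mathcal B)$ converges exponentially to the plane~$\Theta(\R^k)$.
\end{Corollary}

\begin{IEEEproof}
Let~$f_0,\bar x,\mathcal P,U$ be the kinetics, pattern, partition, and module constructed in the proof of Theorem~\ref{thm:graph}. Since~$\mathcal P$ is equitable, the level sets of~$\bar x$ are its classes. The pattern will tell each cell which class it is in.

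We first build a linear network with one neutral mode. In~$\R^4$, let
\[
(b_v,q_v):=\begin{cases}(e^1+e^4,\ e^1+e^2),&v\in U,\\ (e^2+e^3,\ e^3+e^4),&v\notin U.\end{cases}
\]
Then~$\|b_vq_v^\top\|=1$ for~$|\cdot|_\diamond$. Let~$D_1:=\diag(\varepsilon,1,\varepsilon,1)$ and
\[
(L_\theta w)_v:=-w_v+\theta b_vq_v^\top w_v+D_1(\Delta w)_v.
\]
For~$\varepsilon,\theta>0$ the matrix~$L_\theta$ is Metzler and irreducible. Let~$w\ge0$ solve~$w-D_1\Delta w=b$. If~$\varepsilon=0$ then~$q_v^\top w_v>1$ for all~$v$, because~$(I-\Delta)^{-1}$ has positive entries. Fix~$\varepsilon>0$ for which this still holds. Then~$L_\theta w\ge0$ for some~$\theta<1$, so the Perron eigenvalue of this~$L_\theta$ is nonnegative. As~$L_0$ is Hurwitz, there is a~$\theta\in(0,1)$ for which the Perron eigenvalue is zero. It is simple, and the other eigenvalues have negative real parts. Its eigenvector~$\pi:=\lim_{t\to\infty}\exp(tL_\theta)\one$ is positive and constant on classes.

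For~$w=(w^1,\dots,w^k)\in\R^{4k}$ and a class~$C$, define~$H_C=(H_C^1,\dots,H_C^k)$ by
\[
H_C^i(w):=\theta b_C\,s(q_C^\top w^i)+\eta\,\pi_C\,g_i\big(w^1_1/\pi_{C,1},\dots,w^k_1/\pi_{C,1}\big).
\]
Here~$s$ is smooth, bounded, $1$-Lipschitz, and equal to the identity on a large interval. For small~$\eta>0$, the map~$H_C$ is bounded and has Lipschitz constant less than one. Choose smooth~$\chi_C:\R^5\to[0,1]$ with disjoint compact supports and~$\chi_C=1$ near~$\bar x(C)$. Let
\[
f(z,w):=\Big(f_0(z),\ -w+\sum_C\chi_C(z)H_C(w)\Big),
\]
where~$z$ diffuses as in Theorem~\ref{thm:graph} and each~$w^i$ diffuses with~$D_1$. The Jacobian is block triangular, with contracting diagonal blocks and a bounded off-diagonal block. So~$f$ is contracting in the monotonic norm~$\max\{|z|_\diamond,\kappa|w|_\diamond\}$ for small~$\kappa>0$.

If the~$z$-variables start near~$\bar x$, they converge to~$\bar x$ and the factors~$\chi_C$ stay constant. Write the network state of the~$i$th group as~$\vartheta_i\pi+r^i$, with~$r^i$ in the stable subspace of~$L_\theta$. While~$s$ acts as the identity,
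\[
\dot\vartheta=\eta g(\vartheta)+\eta\,O(|r|),\qquad \dot r^i=L_\theta r^i+\eta\,O(|r|).
\]
For small~$\eta$, it follows that~$r$ decays exponentially. Since~$g=0$ outside~$\mathcal B$, the distance from~$\vartheta$ to~$\mathcal B$ grows by at most~$O(|r(0)|)$. So solutions that start near~$\{z=\bar x,\ r=0,\ \vartheta\in\mathcal B\}$ never leave the region where these equations hold. Finally, let~$\Theta(\vartheta):=(\bar x,\vartheta_1\pi,\dots,\vartheta_k\pi)$, and divide~$f$ and~$D$ by~$\eta$.
\end{IEEEproof}

\subsection{The critical contraction rate}

We now allow arbitrary weights~$\omega_{vw}\ge0$, with~$N\ge2$, and restrict the diffusion coefficients to an interval~$[d_-,d_+]\subset[0,\infty)$. Let
\be\label{eq:ab}
a:=(d_++d_-)/2,\qquad b:=(d_+-d_-)/2.
\ee
For a pseudometric~$\rho$ on~$V$, let~$\Lip(\rho)$ be the set of real~$1$-Lipschitz functions. For~$u\ne v$, define
\begin{align*}
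K_\rho(u,v)&:=\max\{\Delta\varphi(u)-\Delta\varphi(v):\ \varphi\in\Lip(\rho),\ \varphi(u)-\varphi(v)=\rho(u,v)\},\\
W_\rho(u,v)&:=\max\{\Delta\psi(u)-\Delta\psi(v):\ \psi\in\Lip(\rho)\}.
\end{align*}
Both are values of linear programs, and both are symmetric in~$u,v$. The ratio~$-K_\rho/\rho$ is Ollivier's curvature~\cite{ollivier} for the metric~$\rho$, in the form given by M\"unch and Wojciechowski~\cite{mw}. The number~$W_\rho$ is the transportation norm of the difference between two rows of~$\Delta$. Let
\be\label{eq:gamma}
\Gamma(a,b):=\inf_\rho\ \max_{u\ne v}\ \frac{aK_\rho(u,v)+bW_\rho(u,v)}{\rho(u,v)},
\ee
where the infimum is over all metrics on~$V$. In the next result~$c$ may have either sign, so it also covers cells that are not contracting.

\begin{Theorem}\label{thm:sharp}
Let~$c\in\R$.
\begin{enumerate}
\item\label{it:above} Suppose that~$c>\Gamma(a,b)$. If~$f$ satisfies~\eqref{eq:contr} for a monotonic norm, and the diagonal entries of~$D$ lie in~$[d_-,d_+]$, then every solution of~\eqref{eq:net} satisfies~$|x_u-x_v|=O(e^{-\lambda t})$ for all~$u,v$ and all~$\lambda<c-\Gamma(a,b)$.
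\item\label{it:below} Suppose that~$c<\Gamma(a,b)$. Let~$n:=N(N-1)$ and~$D:=\diag(d_-,d_+,\dots,d_-,d_+)$. Then there is a~$C^\infty$ map~$f$, satisfying~\eqref{eq:contr} for~$|\cdot|_\diamond$, such that~\eqref{eq:net} has a stable pattern.
\item\label{it:om} Statement~\ref{it:above}) holds for orthant-monotonic norms with~$\Gamma(a,2b)$ in place of~$\Gamma(a,b)$.
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}
Write~$F_\rho:=aK_\rho+bW_\rho$.

\noindent\ref{it:above}):
We have~$D=aI+bS$, with~$S$ diagonal and~$|s_{ii}|\le1$, so~$\|S\|\le1$. Fix a metric~$\rho$, and let
\[
E(t):=\max_{u\ne v}|x_u(t)-x_v(t)|/\rho(u,v).
\]
Once~$E$ vanishes it remains zero, so suppose that~$E(t)>0$. Its right derivative equals~$p^\top(\dot x_u-\dot x_v)/\rho(u,v)$ for a maximizing pair~$u,v$ and a vector~$p$ that is norming for~$x_u-x_v$. The functions
\[
\varphi(w):=p^\top x_w/E,\qquad\psi(w):=p^\top Sx_w/E
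\]
belong to~$\Lip(\rho)$, and~$\varphi(u)-\varphi(v)=\rho(u,v)$. By~\eqref{eq:osl}, the right derivative of~$E$ is thus at most~$(-c+F_\rho(u,v)/\rho(u,v))E$. Now choose~$\rho$ nearly optimal in~\eqref{eq:gamma}.

\noindent\ref{it:om}):
The matrix~$S$ is a difference of two diagonal matrices with entries in~$[0,1]$. Hence~$\|S/2\|\le1$, and the same argument applies to~$D=aI+2b(S/2)$.

\noindent\ref{it:below}):
Let~$\bar\omega:=\max_v\sum_w\omega_{vw}$, and fix~$\tau>0$ with~$2\tau a\bar\omega\le1$. We claim that for every pseudometric~$\rho$,
\be\label{eq:step}
\rho(u,v)+\tau F_\rho(u,v)=\max\{g(u)-g(v):\ g=\varphi+\tau(a\Delta\varphi+b\Delta\psi),\ \ \varphi,\psi\in\Lip(\rho)\}.
\ee
We must show that nothing is lost by requiring~$\varphi(u)-\varphi(v)=\rho(u,v)$. Given~$\varphi\in\Lip(\rho)$, let~$s:=\rho(u,v)-\varphi(u)+\varphi(v)\ge0$ and
\[
\tilde\varphi:=\max\{\varphi,\ \varphi(u)+s-\rho(u,\cdot)\}\in\Lip(\rho).
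\]
The difference~$\tilde\varphi-\varphi$ takes values in~$[0,s]$, equals~$s$ at~$u$, and vanishes at~$v$. So~$\tilde\varphi$ meets the requirement, and replacing~$\varphi$ by~$\tilde\varphi$ raises~$g(u)-g(v)$ by at least~$s(1-2\tau a\bar\omega)\ge0$. This proves~\eqref{eq:step}.

By~\eqref{eq:step}, $\rho+\tau F_\rho$ is a pseudometric. It is continuous in~$\rho$, being the value of a feasible and bounded linear program with right-hand side~$\rho$. We now use a standard argument from nonlinear Perron--Frobenius theory~\cite{ln}. Fix~$\varepsilon>0$, and consider the map that sends~$\rho$ to the metric~$\rho+\tau(F_\rho+\varepsilon)$, normalized so that its entries sum to one. By Brouwer's theorem it has a fixed point~$\rho_\varepsilon$ in the set of normalized pseudometrics. Thus~$\rho_\varepsilon$ is a metric, and for some~$\lambda_\varepsilon\in\R$,
\[
F_{\rho_\varepsilon}(u,v)+\varepsilon=\lambda_\varepsilon\rho_\varepsilon(u,v)\quad\text{for all }u\ne v.
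\]
By~\eqref{eq:gamma}, $\lambda_\varepsilon\ge\Gamma(a,b)$. Letting~$\varepsilon\to0$ along a subsequence gives a nonzero pseudometric~$\rho$ with~$F_\rho\ge\Gamma(a,b)\rho$.

For each pair~$\{u,v\}$ choose~$\varphi,\psi$ that attain~$K_\rho(u,v)$ and~$W_\rho(u,v)$, and give~$y$ the block
\be\label{eq:block}
\big((\varphi-\psi)/2,\ (\varphi+\psi)/2\big).
\ee
Every block is~$1$-Lipschitz from~$(V,\rho)$ to the~$\ell_1$ plane, and the block of~$\{u,v\}$ attains the distance~$\rho(u,v)$. Hence~$|y_u-y_v|_\diamond=\rho(u,v)$, and the vector~$p$ that sums the two entries of this block is norming. For this~$p$, the left-hand side of~\eqref{eq:gain} is~$F_\rho(u,v)$, which exceeds~$c\rho(u,v)$ when~$\rho(u,v)>0$. Lemma~\ref{lem:real} completes the proof.
\end{IEEEproof}

\begin{Remark}\label{rem:lower}
The last paragraph of the proof works for any metric~$\rho$ and any~$c<\min F_\rho/\rho$. Comparing with statement~\ref{it:above}) gives~$\min F_\rho/\rho\le\Gamma(a,b)\le\max F_\rho/\rho$ for every metric~$\rho$.
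\end{Remark}

\begin{Example}
Consider the path with vertices~$1,2,3,4$. Let~$t:=(5-\sqrt{17})/2$, and define a metric by
\[
\rho_{12}=\rho_{34}=\alpha:=1-t,\quad \rho_{23}=\beta:=\frac{2-2t}{2-t},\quad \rho_{13}=\rho_{24}=\gamma:=2t,\quad \rho_{14}=\delta:=2-2t.
\]
Up to the reflection of the path, the linear programs have the following values.
\[
\begin{array}{|c|c|c|c|}\hline
(u,v)&\Delta\varphi(u)-\Delta\varphi(v)&K_\rho&W_\rho\\\hline
(1,2)&-2\varphi_1+3\varphi_2-\varphi_3&\gamma-3\alpha&2\alpha+\beta\\
(2,3)&\varphi_1-3\varphi_2+3\varphi_3-\varphi_4&2\gamma-4\beta&2\alpha+2\beta\\
(1,3)&-\varphi_1+2\varphi_3-\varphi_4&\delta-2\gamma&\alpha+\gamma\\
(1,4)&-\varphi_1+\varphi_2-\varphi_3+\varphi_4&2\gamma-2\delta&2\alpha\\\hline
\end{array}
\]
Since~$t^2=5t-2$, every row satisfies~$K_\rho+tW_\rho=0$. By Remark~\ref{rem:lower}, $\Gamma(a,b)$ has the sign of~$b-ta$. Thus cells that contract in a monotonic norm can form a pattern on this path if and only if
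\[
d_+>\frac{1+t}{1-t}\,d_-=\frac{1+\sqrt{17}}2\,d_-.
\]
\end{Example}

\begin{Example}\label{exa:ring}
Consider Turing's ring of~$N\ge3$ cells. Place the cells at the~$N$th roots of unity, let~$\rho$ be the Euclidean distance, and let~$\ell:=2\sin(\pi/N)$. Projection on the chord from~$v$ to~$u$ is an eigenfunction of~$\Delta$ with eigenvalue~$-\ell^2$, so~$K_\rho\ge-\ell^2\rho$. The function~$\psi=\frac\ell2(\one_{\{v\}}-\one_{\{u\}})$ gives~$W_\rho\ge2\ell\ge\ell\rho$. Hence~$\Gamma(a,b)\ge\ell(b-a\ell)$. Any two distinct diffusion coefficients therefore allow stable patterns of contracting cells on all long enough rings.
\end{Example}

\subsection{Reaction-diffusion equations}

If the weights in Example~\ref{exa:ring} are multiplied by~$N^2$, as in a discretization of the Laplacian, then for~$b>0$ the critical rate tends to infinity with~$N$. This suggests that no contraction rate is sufficient in the continuum.

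Let~$\Omega\subset\R^m$ be a bounded connected domain with~$C^\infty$ boundary. From now on~$\Delta$ is the Laplacian. Consider the classical solutions of
\be\label{eq:pde}
D\Delta x+f(x)=0\ \text{ in }\Omega,\qquad\partial_\nu x=0\ \text{ on }\partial\Omega.
\ee
If~$f$ is contracting in a diagonally scaled~$\ell_p$ norm then the only solution is~$x\equiv x^*$~\cite{as13}.

\begin{Theorem}\label{thm:pde}
Fix~$\Omega$, a rate~$c>0$, and~$0<d_-\le d_+$. The following are equivalent.
\begin{enumerate}
\item\label{it:dist} $d_-<d_+$.
\item\label{it:steady} There exist~$n$, a matrix~$D\in\mathbb D^n_{>0}$ with diagonal entries in~$\{d_-,d_+\}$, and a~$C^1$ map~$f$ that satisfies~\eqref{eq:contr} for a monotonic norm, such that~\eqref{eq:pde} has a nonconstant solution.
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}

\noindent\ref{it:steady})$\implies$\ref{it:dist}):
Suppose that~$D=dI$ and~$x\not\equiv x^*$. Let~$\xi$ maximize~$|x-x^*|$ over~$\bar\Omega$, and let~$p$ be norming for~$x(\xi)-x^*$. Then~$p^\top x$ attains its maximum at~$\xi$, and by~\eqref{eq:osl} its Laplacian is positive near~$\xi$. This contradicts the maximum principle or Hopf's lemma.

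\noindent\ref{it:dist})$\implies$\ref{it:steady}):
Define~$a$ and~$b>0$ by~\eqref{eq:ab}. We again use the blocks~\eqref{eq:block}.

\emph{Step 1: function spaces.}
Let~$\Neu_k$ be the set of~$w\in C^\infty(\bar\Omega)$ with~$\partial_\nu\Delta^jw=0$ on~$\partial\Omega$ for~$0\le j\le k$. Near the boundary use coordinates~$(\sigma,r)$, where~$\sigma\in\partial\Omega$ and~$r$ is the distance to~$\partial\Omega$. Let~$\chi$ be a smooth cutoff function with small support and~$\chi=1$ near zero.

Subtracting~$r\chi(r/\delta)\partial_rw(\sigma,0)$ from~$w$ shows that~$\Neu_0$ is dense in~$C^\infty(\bar\Omega)$ for the~$C^{1/2}$ norm. The Neumann resolvent~$(I-\Delta)^{-1}$ maps~$C^\infty(\bar\Omega)$ onto~$\Neu_0$, and~$\Neu_k$ onto~$\Neu_{k+1}$. It is bounded from~$C^{1/2}$ to~$C^2$ by the Schauder estimates~\cite[Section~6.7]{gt}. Applying it once shows that~$\Neu_1$ is~$C^2$-dense in~$\Neu_0$, and applying it again shows the same for~$\Neu_2$. If~$w\in\Neu_1$, we may approximate~$w-\Delta w$ in~$C^2$ from~$\Neu_1$ and apply the resolvent. This gives~$w_j\in\Neu_2$ with
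\be\label{eq:approx}
w_j\to w\quad\text{and}\quad\Delta w_j\to\Delta w\quad\text{in } C^2.
\ee

Let~$\iota:\bar\Omega\to\bar\Omega$ be a smooth homeomorphism that is a diffeomorphism of~$\Omega$ and equals~$(\sigma,r)\mapsto(\sigma,r^2)$ near the boundary. If~$w\in\Neu_0$ then~$\partial_rw/(2r)$ is continuous up to~$r=0$. Hence~$\hat w:=w\circ\iota^{-1}$ belongs to~$C^1(\bar\Omega)$, with~$\|\hat w\|_{C^1}=O(\|w\|_{C^2})$.

\emph{Step 2: the functions~$\varphi$.}
The entries of~$\iota$ belong to~$\Neu_0$. If~$m\ge2$, let~$\Phi\subset\Neu_2$ consist of close~$C^2$ approximations of these entries, and their negatives. If~$m=1$, rescale so that~$\Omega=(0,\pi)$, and let~$\Phi:=\{\pm\cos2\xi,\pm\varepsilon\cos\xi\}$, with~$\varepsilon>0$ to be chosen. In both cases
\[
\rho(\xi,\xi'):=\max_{\varphi\in\Phi}\big(\varphi(\xi)-\varphi(\xi')\big)
\]
is comparable to the Euclidean distance between~$\iota(\xi)$ and~$\iota(\xi')$. So the Lipschitz constant~$[w]$ of any~$w\in\Neu_0$ with respect to~$\rho$ is~$O(\|\hat w\|_{C^1})$.

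Let~$\Lambda:=\max_{\varphi\in\Phi}[\Delta\varphi]$ if~$m\ge2$, and~$\Lambda:=4$ if~$m=1$. Then~$[\Delta\varphi]\le\Lambda$ for all~$\varphi\in\Phi$. Put~$C_0:=(a\Lambda+c+1)/b$, and if~$m=1$ take~$\varepsilon<1/(2C_0)$.

\emph{Step 3: the functions~$\psi$.}
We claim that there is a finite set~$\Psi\subset\Neu_2$, with~$[\psi]\le1$ for all~$\psi\in\Psi$, such that
\be\label{eq:psi}
\max_{\psi\in\Psi}\big(\Delta\psi(\xi)-\Delta\psi(\xi')\big)\ge C_0\,\rho(\xi,\xi')\quad\text{for all }\xi,\xi'\in\bar\Omega.
\ee
The difference quotients~$\hat w\mapsto(w(\xi)-w(\xi'))/\rho(\xi,\xi')$ form a bounded set of functionals on~$C^1(\bar\Omega)$. Its weak$^*$ closure is compact. Each element~$\ell$ of the closure is either a difference quotient or a derivative of~$\hat w$ at a point, in a nonzero direction. By~\eqref{eq:approx} and compactness, it is enough to find for each~$\ell$ a function~$\psi\in\Neu_1$ with
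\[
|\ell(\Delta\psi)|>C_0[\psi].
\]
There are four cases.

(i) \emph{$\ell$ involves an interior point~$\xi$.} Take~$\psi=\delta\zeta((\cdot-\xi)/\delta)$. Here~$\zeta$ is a test function such that~$\Delta\zeta$, or its derivative in the relevant direction, is nonzero at the origin. As~$\delta\to0$, $[\psi]$ stays bounded and~$|\ell(\Delta\psi)|\to\infty$.

(ii) \emph{$\ell$ is a derivative at a boundary point, in a direction that is not tangent.} Take~$\psi=r^4\chi(r/\delta)$. Then~$\Delta\psi=12r^2+O(r^3)$ near the boundary. So~$\psi\in\Neu_1$, and~$\ell(\Delta\psi)$ is nonzero and independent of~$\delta$, while~$[\psi]=O(\delta^2)$.

(iii) \emph{$m\ge2$, and~$\ell$ is a tangential derivative or a quotient for two boundary points.} Then~$\ell$ depends only on boundary values. Let~$\zeta_\delta$ be a bump function on~$\partial\Omega$, scaled as in~(i) in a chart, and let~$\psi_0:=\zeta_\delta(\sigma)\chi(r)$. On the boundary, $\Delta\psi_0$ is the Laplace--Beltrami operator applied to~$\zeta_\delta$. As in~(i), $|\ell(\Delta\psi_0)|>C_0[\psi_0]$ for small~$\delta$. Now let
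\[
\psi:=\psi_0-\tfrac16r^3\chi(r/\delta')\,(\partial_r\Delta\psi_0)(\sigma,0).
\]
Then~$\psi\in\Neu_1$, $\Delta\psi=\Delta\psi_0$ on~$\partial\Omega$, and~$\psi\to\psi_0$ in~$C^2$ as~$\delta'\to0$.

(iv) \emph{$m=1$, and~$\ell$ is the quotient for the two endpoints.} Take~$\psi(\xi)=\zeta(\cos\xi)$, where~$\zeta$ is smooth, $\zeta=0$ on~$[-1,1/2]$, $|\zeta|\le\varepsilon/2$, $|\zeta'|\le1$, and~$\zeta'(1)=1$. Let~$t=\cos\xi\ge1/2$ and~$t'=\cos\xi'$. If~$t'\ge0$ then~$\rho\ge2|t^2-t'^2|\ge|t-t'|$, and if~$t'<0$ then~$\rho\ge\varepsilon/2$. Hence~$[\psi]\le1$, while~$|\ell(\Delta\psi)|=1/(2\varepsilon)>C_0$.

This proves~\eqref{eq:psi}.

\emph{Step 4: the steady state.}
Let~$y^0:\bar\Omega\to\R^n$ have one block~\eqref{eq:block} for each~$(\varphi,\psi)\in\Phi\times\Psi$, with diffusion coefficients~$(d_-,d_+)$. Let~$B:=D\Delta-c$, and set
\[
x:=y^0+\tau By^0,\qquad y:=x-\tau Bx=y^0-\tau^2B^2y^0.
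\]
All the entries of~$x$ and~$y$ belong to~$\Neu_0$. The two entries of a block of~$x$ sum to~$\varphi+\tau(a\Delta\varphi+b\Delta\psi-c\varphi)$. Given~$\xi,\xi'$, choose~$\varphi$ to attain~$\rho(\xi,\xi')$, and~$\psi$ to attain the maximum in~\eqref{eq:psi}. Since~$bC_0-a\Lambda-c=1$, we get
\[
|x(\xi)-x(\xi')|_\diamond\ge(1+\tau)\rho(\xi,\xi').
\]
On the other hand, $|y(\xi)-y(\xi')|_\diamond\le(1+O(\tau^2))\rho(\xi,\xi')$. So for small~$\tau>0$ there is a~$\theta<1$ with
\be\label{eq:theta}
|y(\xi)-y(\xi')|_\diamond\le\theta|x(\xi)-x(\xi')|_\diamond\quad\text{for all }\xi,\xi'\in\bar\Omega.
\ee

\emph{Step 5: the kinetics.}
Extend~$\hat x,\hat y$ to~$C^1$ maps near~$\bar\Omega$, and let~$\Sigma:=x(\bar\Omega)$. On~$\bar\Omega$ the map~$\hat x$ is bi-Lipschitz, so it is an injective immersion. Fix~$\xi_0\in\bar\Omega$, and let~$\Pi$ be a local~$C^1$ left inverse of~$\hat x$ near~$z_0:=\hat x(\xi_0)$. By~\eqref{eq:theta} and the Hahn--Banach theorem, applied entrywise in the coordinates~$Qz$, there is a matrix~$A$ with~$\|A\|\le\theta$ and~$AJ_{\hat x}(\xi_0)=J_{\hat y}(\xi_0)$. Near~$z_0$, the map
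\[
z\mapsto\hat y(\Pi(z))+A\big(z-\hat x(\Pi(z))\big)
\]
sends each point~$x(\xi)$ to~$y(\xi)$. Its Jacobian at~$z_0$ is~$A$, so the Jacobian has norm less than one nearby.

Glue finitely many of these maps with a partition of unity to obtain~$T_0$. They agree on~$\Sigma$, so there~$J_{T_0}$ is a convex combination of their Jacobians. Together with~\eqref{eq:theta}, this shows that Lemma~\ref{lem:ext} applies. The vector field~\eqref{eq:f} then satisfies~\eqref{eq:contr}, and
\[
f(x)=\tau^{-1}(y-x)-cx=-D\Delta x.
\]
Thus~$x$ is a nonconstant solution of~\eqref{eq:pde}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

An admissible matrix measure prevents diffusion from destabilizing the homogeneous equilibrium on any graph. We showed that it guarantees the absence of patterns only on cographs. On other networks the contraction rate has to compete with the spread of the diffusion coefficients, and for monotonic norms~\eqref{eq:gamma} gives the exact threshold. In the continuum, contraction in a general monotonic norm does not exclude nonconstant steady states unless the diffusion coefficients are equal.

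Several questions remain. For orthant-monotonic norms, Theorem~\ref{thm:sharp} only places the critical rate between~$\Gamma(a,b)$ and~$\Gamma(a,2b)$. Closing this gap seems to require a substitute for Lemma~\ref{lem:ext} for norms that are not scaled~$\ell_\infty$ norms. We also do not know the smallest number of species that can replace five in Theorem~\ref{thm:graph}, or whether the steady state in Theorem~\ref{thm:pde} can be made stable.

\begin{thebibliography}{99}

\bibitem{as13}
Z.~Aminzare and E.~D. Sontag, ``Logarithmic Lipschitz norms and diffusion-induced instability,'' \emph{Nonlinear Analysis}, vol.~83, pp. 31--49, 2013.

\bibitem{as14}
Z.~Aminzare and E.~D. Sontag, ``Synchronization of diffusively-connected nonlinear systems: Results based on contractions with respect to general norms,'' \emph{IEEE Trans. Network Science and Engineering}, vol.~1, no.~2, pp. 91--106, 2014.

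\bibitem{arcak}
M.~Arcak, ``Certifying spatially uniform behavior in reaction--diffusion PDE and compartmental ODE systems,'' \emph{Automatica}, vol.~47, no.~6, pp. 1219--1229, 2011.

\bibitem{bsw}
F.~L. Bauer, J.~Stoer, and C.~Witzgall, ``Absolute and monotonic norms,'' \emph{Numer. Math.}, vol.~3, pp. 257--264, 1961.

\bibitem{bullo}
F.~Bullo, \emph{Contraction Theory for Dynamical Systems}. Kindle Direct Publishing, 2022.

\bibitem{corneil}
D.~G. Corneil, H.~Lerchs, and L.~Stewart Burlingham, ``Complement reducible graphs,'' \emph{Discrete Appl. Math.}, vol.~3, pp. 163--174, 1981.

\bibitem{funderlic}
R.~Funderlic, ``Some characterizations of orthant monotonic norms,'' \emph{Linear Algebra Appl.}, vol.~28, pp. 77--83, 1979.

\bibitem{gt}
D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd~ed. Springer, 1983.

\bibitem{ln}
B.~Lemmens and R.~Nussbaum, \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.

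\bibitem{mcshane}
E.~J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, pp. 837--842, 1934.

\bibitem{mw}
F.~M\"unch and R.~K. Wojciechowski, ``Ollivier Ricci curvature for general graph Laplacians: Heat equation, Laplacian comparison, non-explosion and diameter bounds,'' \emph{Adv. Math.}, vol. 356, p. 106759, 2019.

\bibitem{om}
R.~Ofir and M.~Margaliot, ``Orthant-monotonic norms and additive D-stability,'' arXiv:2605.24567, 2026. A later version is titled ``Orthant-monotonic norms and admissible matrix measures.''

\bibitem{om2}
R.~Ofir and M.~Margaliot, ``Contraction with respect to the maximum subset-sum norm: Theory and applications,'' arXiv:2612.34480, 2026.

\bibitem{ollivier}
Y.~Ollivier, ``Ricci curvature of Markov chains on metric spaces,'' \emph{J. Funct. Anal.}, vol. 256, pp. 810--864, 2009.

\bibitem{pham}
Q.-C. Pham and J.-J. Slotine, ``Stable concurrent synchronization in dynamic system networks,'' \emph{Neural Networks}, vol.~20, pp. 62--77, 2007.

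\bibitem{seinsche}
D.~Seinsche, ``On a property of the class of $n$-colorable graphs,'' \emph{J. Combin. Theory Ser. B}, vol.~16, pp. 191--193, 1974.

\bibitem{smale}
S.~Smale, ``A mathematical model of two cells via Turing's equation,'' in J.~E. Marsden and M.~McCracken, \emph{The Hopf Bifurcation and Its Applications}. Springer, 1976, pp. 354--367.

\bibitem{turing}
A.~M. Turing, ``The chemical basis of morphogenesis,'' \emph{Phil. Trans. Roy. Soc. London B}, vol. 237, pp. 37--72, 1952.

\bibitem{wangli}
L.~Wang and M.~Y. Li, ``Diffusion-driven instability in reaction--diffusion systems,'' \emph{J. Math. Anal. Appl.}, vol. 254, pp. 138--153, 2001.

\end{thebibliography}

\end{document}
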